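\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Arikan}{Ar\i kan}
\newcommand{\Sasoglu}{\c{S}a\c{s}o\u{g}lu}
\newcommand{\prob}{\mathrm{Pr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\viol}{\mathcal{V}}

\newtheorem{lemm}{Lemma}
\newtheorem{theo}[lemm]{Theorem}
\newtheorem{coro}[lemm]{Corollary}

\begin{document}
\title{Sharp Envelopes and Convergence Rates\\ for Fast Polarization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tal proved that a polarizing process which tends to $0$ eventually stays below $2^{-\ell^{\beta m}}$, for every positive $\beta$ less than the kernel exponent $E$. We sharpen this by comparing the process with a random walk. For two-sided recursions whose exponents are not all equal, we determine which divergent functions can replace $\beta m$. If the process is also causal, we find the probability of a late violation up to constant factors, in terms of the time taken by weak polarization, for envelopes above a line whose slope is positive and exceeds the smallest step of the walk. For polar codes with a binary kernel on a symmetric finite-output channel, there is a critical value $\beta_c<E$ such that for $\beta_c<\beta<E$ we obtain the error in Tal's limit up to a factor $1+o(1)$. In this range, the gap to capacity at length $N$ and successive cancellation error probability $2^{-N^\beta}$ is $\Theta(N^{-J(\beta)}/\sqrt{\log N})$, where $J$ is the Cram\'er function of the walk. For \Arikan's kernel, $\beta_c<0.421$.
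\end{abstract}

\section{Introduction}
The reliability of \Arikan's polar codes \cite{Arikan} rests on fast polarization: the Bhattacharyya parameter of a good synthesized channel is doubly exponentially small in the number of polarization steps. This was shown by \Arikan\ and Telatar \cite{AT}, extended to larger kernels by Korada, \Sasoglu, and Urbanke \cite{KSU}, and stated for abstract random processes by \Sasoglu\ \cite[Lemma 5.9]{Sasoglu}. Tal strengthened it to the following form, which controls all late times at once.

\begin{lemm}[{Tal \cite[Lemma 2]{Tal}}]
\label{lemm:tal}
Let $B_0,B_1,\ldots$ be independent and uniform on $\{1,\ldots,\ell\}$. Fix $K\geq 1$ and $D_1,\ldots,D_\ell>0$, and put $E=\frac1\ell\sum_t\log_\ell D_t$. Suppose that the $[0,1]$-valued process $Z_m$ satisfies
\begin{equation}
\label{eq:rec}
Z_{m+1}\leq K\cdot Z_m^{D_{B_m}}
\end{equation}
and tends almost surely to a limit $Z_\infty\in\{0,1\}$. Then, for $0<\beta<E$,
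\begin{equation}
\label{eq:tal}
\lim_{n\to\infty}\prob[Z_m\leq 2^{-\ell^{\beta m}}\text{ for all }m\geq n]=\prob[Z_\infty=0]\;.
\end{equation}
\end{lemm}

The lemma raises two questions. Which functions can take the place of $\beta m$? And how quickly is the limit in (\ref{eq:tal}) approached?

The closest earlier results concern a single time $n$. Let $V$ be the variance of $\log_\ell D_{B_0}$. Hassani, Mori, Tanaka, and Urbanke \cite{HMTU} showed for polar codes that the probability of $\log_\ell(-\log_2Z_n)\geq En+y\sqrt{Vn}+o(\sqrt n)$ tends to $\prob[Z_\infty=0]\,Q(y)$, where $Q$ is the Gaussian tail function. For the threshold $\beta n$, exponentially small upper bounds on the missing probability were given in \cite{GX,MHU,BGS}. The best exponent known to us is due to Wang and Duursma \cite{WD1,WD2}, who combine the scaling exponent with a Cram\'er function. Their bounds are one-sided and leave a factor $\ell^{o(n)}$ undetermined. We give matching upper and lower bounds, and exact asymptotics above a critical slope, for general thresholds imposed on arbitrary sets of times.

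Throughout, we work in the setting of Lemma~\ref{lemm:tal}, with $E>0$. Define
\[
d_t=\log_\ell D_t\;,\qquad S_m=\sum_{i<m}d_{B_i}\;,\qquad L_m=\log_\ell(-\log_2Z_m)\in[-\infty,\infty]\;.
\]
Thus $Z_m\leq2^{-\ell^{x}}$ means $L_m\geq x$. Call the process \emph{two-sided} if $Z_0>0$ and $Z_{m+1}\geq K^{-1}Z_m^{D_{B_m}}$ for all $m$. Call it \emph{causal} if each $Z_m$ is a function of $B_0,\ldots,B_{m-1}$. The Bhattacharyya processes of Corollary~\ref{coro:polar} below have both properties. Our first result answers the first question.

\begin{theo}
\label{theo:envelope}
The following hold even if $Z_m\to Z_\infty$ only in probability.

(a) Almost surely on $\{Z_\infty=0\}$, the limit $\xi=\lim_m(L_m-S_m)$ exists in $(-\infty,\infty]$. It is finite if the process is two-sided.

(b) Let $V>0$ and $f(m)\to\infty$. If almost surely $S_m\geq f(m)$ for all large $m$, then
\begin{equation}
\label{eq:envelope}
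\lim_{n\to\infty}\prob[Z_m\leq2^{-\ell^{f(m)}}\text{ for all }m\geq n]=\prob[Z_\infty=0]\;.
\end{equation}
Otherwise, this limit is $0$ for every two-sided process. When $f(m)=Em-\psi(m)\sqrt{Vm}$ with $\psi$ positive and nondecreasing, the first case occurs if and only if
\begin{equation}
\label{eq:test}
\sum_m\frac{\psi(m)}{m}\,e^{-\psi(m)^2/2}<\infty\;.
\end{equation}
\end{theo}

Since $S_m/m\to E$, part (a) implies Lemma~\ref{lemm:tal}. As an example of (b), $\psi(m)^2=2\ln\ln m+b\ln\ln\ln m$ passes the test exactly when $b>3$.

The second question takes more work. From now on assume $V>0$. Let $d_-<d_+$ be the smallest and largest of the $d_t$, and let $\beta_0=\max\{0,d_-\}$. An \emph{envelope} is a real function $f$ on a nonempty set $T\subseteq\{1,2,\ldots\}$. Define
\begin{align*}
\Delta(f)&=\prob[Z_\infty=0,\text{ and }L_m<f(m)\text{ for some }m\in T]\;,\\
\Psi_j(f)&=\prob[S_{\max\{m-j,0\}}<f(m)\text{ for some }m\in T]\;,\qquad\Psi(f)=\Psi_0(f)\;.
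\end{align*}
So $\Delta(f)$ is the probability that the process polarizes to $0$ yet violates $f$, while $\Psi_j(f)$ is the probability that the walk violates $f$ when delayed by $j$ steps. For $0<\epsilon<1$, let
\[
\tau=\min\{j\geq0:Z_m\leq\epsilon\text{ for all }m\geq j\}\;,\qquad p_j=\prob[\tau=j]\;,\qquad\Sigma(f)=\sum_{0\leq j<\infty}p_j\Psi_j(f)\;,
\]
where $\min\emptyset=\infty$. The next theorem says that, up to constant factors, $L_m$ violates an envelope as often as a random walk with an independent delay distributed as $\tau$.

\begin{theo}
\label{theo:order}
Let the process be causal, let $\beta_0<\beta\leq E$, and let $\epsilon>0$ be small enough. There are positive constants $c,C,n_0$ such that every envelope with $f(m)\geq\beta m$ on $T$ satisfies
\[
\Delta(f)\leq C\,\Sigma(f)\;,
\]
and also $\Delta(f)\geq c\,\Sigma(f)$ if the process is two-sided and $\min T\geq n_0$.
\end{theo}

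Nothing is assumed here about the regularity of $f$ or the law of $\tau$. If $\tau$ has a light enough tail, we can go on to exact asymptotics. For $s\geq0$, let
\[
\phi(s)=\frac1\ell\sum_tD_t^{-s}\;,\qquad\pi_s(t)=\frac{D_t^{-s}}{\ell\,\phi(s)}\;.
\]
We write $\prob_s$ and $\Ex_s$ when the $B_m$ are i.i.d.\ with law $\pi_s$. A causal process is a function of the $B_m$, so it is defined under $\prob_s$ as well. For $d_-<b\leq E$, let $s(b)\geq0$ be the unique solution of $\Ex_s[S_1]=b$. It is continuous and decreasing in $b$, with $s(E)=0$. The Cram\'er function of the walk is
\[
J(b)=-b\,s(b)-\log_\ell\phi(s(b))\geq0\;.
\]
We measure the speed of weak polarization by
\[
\rho=\sup\{r\geq0:\prob[Z_\infty=0,\ Z_m>\epsilon]=O(\ell^{-rm})\text{ for every }\epsilon>0\}\;.
\]
Let $\mathbb{D}$ be the additive group generated by the differences $d_t-d_{t'}$. It is either dense in $\mathbb R$ or of the form $h\mathbb Z$. Finally, a sequence of envelopes $f_n$ on sets $T_n$ has \emph{slope} $\beta$ if $\min T_n\to\infty$ and $\sup_{m\in T_n}|f_n(m)/m-\beta|\to0$.

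\begin{theo}
\label{theo:exact}
Let the process be causal and two-sided, with $\prob[Z_\infty=0]>0$. Let $f_n$ have slope $\beta\in(\beta_0,E]$. Put $s=s(\beta)$ and $\nu(\cdot)=\prob_s[Z_m\to0,\ \xi\in\cdot\,]$. If $\phi(s)>\ell^{-\rho}$, then $\Delta(f_n)=O(\Psi(f_n))$, the number $\kappa=\int\ell^{-sx}\nu(dx)$ is positive and finite, and the following hold.

(a) If $\beta=E$ or $\mathbb D$ is dense, then $\Delta(f_n)\sim\kappa\,\Psi(f_n)$. For $\beta=E$, we have $\kappa=\prob[Z_\infty=0]$.

(b) If $\nu$ has no atoms, then $\Delta(f_n)\sim\int\Psi(f_n-x)\,\nu(dx)$.

If instead $\phi(s)<\ell^{-\rho}$, then $\Delta(f_n)/\Psi(f_n)\to\infty$.
\end{theo}

For $\beta=E$, the condition is just $\rho>0$. Part (a) then compares the process with the walk for all thresholds $Em-o(m)$, with vanishing relative error. The limit theorem of \cite{HMTU} has vanishing additive error, so it determines $\Delta$ asymptotically only for deviations of order $\sqrt m$.

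The function $\beta\mapsto\phi(s(\beta))$ increases continuously to $1$ on $(\beta_0,E]$. Hence, if $\rho>0$, then
\[
\beta_c=\inf\{\beta\in(\beta_0,E]:\phi(s(\beta))>\ell^{-\rho}\}<E\;.
\]
For polar codes we verify all of the hypotheses above, and obtain the following.

\begin{coro}
\label{coro:polar}
Let $W$ be a binary-input memoryless symmetric channel with finite output alphabet and capacity $0<I(W)<1$. Let $Z_m$ be its Bhattacharyya process under a binary $\ell\times\ell$ polarizing matrix with partial distances $D_t$. Then $\beta_0=0$ and $\rho>0$. For $0<\beta<E$, let $R_n$ be the largest rate of a polar code of length $N=\ell^n$ whose block error probability under successive cancellation is at most $2^{-N^\beta}$.

(a) For every $0<\beta<E$ and every small enough $\epsilon$,
\[
I(W)-R_n=\Theta\Bigl(\sum_{j\geq0}p_j\,\prob[S_{\max\{n-j,0\}}<\beta n]\Bigr)\;.
\]

(b) For $\beta_c<\beta<E$, we have $I(W)-R_n=\Theta(N^{-J(\beta)}/\sqrt{\log N})$, and
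\begin{align*}
I(W)-\prob[Z_n\leq2^{-\ell^{\beta n}}]&\sim\omega_0(\beta n)\,n^{-1/2}\,\ell^{-nJ(\beta)}\;,\\
I(W)-\prob[Z_m\leq2^{-\ell^{\beta m}}\text{ for all }m\geq n]&\sim\omega_1(\beta n)\,n^{-1/2}\,\ell^{-nJ(\beta)}\;.
\end{align*}
The functions $\omega_0,\omega_1$, given in (\ref{eq:omega}), are positive and continuous. They are constant if $\mathbb D$ is dense, and $h$-periodic if $\mathbb D=h\mathbb Z$.

(c) For \Arikan's kernel, $J(\beta)=1-h_2(\beta)$, where $h_2$ is the binary entropy function, and $\beta_c<0.421$ for every such $W$.
\end{coro}

For $\beta\leq\beta_c$, our answer involves the law of $\tau$. Finding that law is the scaling exponent problem, which we do not solve.

Several ideas are borrowed. Absorbing $K$ into the exponents while $Z_m$ is small is the device of \cite{Tal}. The picture of a process that waits and then follows a random walk underlies \cite{WD1,WD2}. It is also familiar from branching processes in random environment \cite{BB}, for which sharp comparisons with the walk are known; see \cite{BD,Split}. Lemma~\ref{lemm:walk}(d) below is a version of the Gibbs conditioning principle \cite{Csiszar}. For the walk itself and linear envelopes, exact asymptotics go back to Bahadur and Ranga Rao \cite{BR} and Siegmund \cite{Siegmund}.

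Sections~\ref{sec:envelope}--\ref{sec:polar} prove the four results in the order stated.

\section{Proof of Theorem~\ref{theo:envelope}}
\label{sec:envelope}
Put $Y_m=-\log_2Z_m=\ell^{L_m}$ and $k=\log_2K$, so that (\ref{eq:rec}) reads $Y_{m+1}\geq D_{B_m}Y_m-k$. This inequality is unrolled over finite stretches in \cite{HMTU}. To unroll it indefinitely, we use the series (a perpetuity, see \cite{Vervaat})
\[
U_m=\sum_{i>m}\ell^{S_m-S_i}\;.
\]
It converges almost surely, because $S_i/i\to E>0$, and its law does not depend on $m$. The sequence
\[
\ell^{-S_m}(Y_m-kU_m)=\ell^{-S_m}Y_m-k\sum_{i>m}\ell^{-S_i}
\]
is nondecreasing. Hence $\Lambda=\lim_m\ell^{-S_m}Y_m$ exists in $[0,\infty]$, and
\begin{equation}
\label{eq:Lambda}
\Lambda\geq\ell^{-S_m}(Y_m-kU_m)\quad\text{for all }m\;.
\end{equation}
In particular, $\Lambda=0$ forces $Y_m\leq kU_m$. So for all $m$ and $y$,
\[
\prob[Z_\infty=0,\ \Lambda=0]\leq\prob[Z_\infty=0,\ Y_m\leq y]+\prob[kU_0>y]\;.
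\]
Letting $m\to\infty$ and then $y\to\infty$ shows that the left side is $0$. For a two-sided process we also have $Y_{m+1}\leq D_{B_m}Y_m+k$, and therefore
\begin{equation}
\label{eq:sup}
\sup_m\ell^{L_m-S_m}\leq Y_0+kU_0<\infty\;.
\end{equation}
This proves (a), with $\xi=\log_\ell\Lambda$.

For (b), let $\zeta=\liminf_m(S_m-f(m))$. By the Hewitt--Savage zero-one law, $\zeta$ is almost surely constant. Changing $B_0$ can shift $\zeta$ by $d_+-d_->0$, so this constant is $+\infty$ or $-\infty$. These are the two cases of the statement.

If $\zeta=+\infty$, then (a) gives $L_m-f(m)\to\infty$ almost surely on $\{Z_\infty=0\}$. Conversely, if $L_m\geq f(m)$ for all large $m$, then $Z_m\to0$, and so $Z_\infty=0$ outside a null set. This proves (\ref{eq:envelope}). If $\zeta=-\infty$ and the process is two-sided, then (\ref{eq:sup}) shows that almost surely $L_m<f(m)$ infinitely often. Lastly, Feller's test \cite{Feller} states, in particular for bounded i.i.d.\ steps, that $S_m<Em-\psi(m)\sqrt{Vm}$ occurs infinitely often with probability $0$ if (\ref{eq:test}) holds, and with probability $1$ otherwise.

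\section{Proof of Theorem~\ref{theo:order}}
\label{sec:order}
Fix $\alpha$ with $\beta_0<\alpha<\beta$. Since $\phi(s(\alpha))=\ell^{-\alpha s(\alpha)-J(\alpha)}<1$, we can also fix
\[
s(\alpha)<s'<s''\quad\text{with}\quad\phi(s'')<1\;.
\]
Call an envelope \emph{admissible} if $f(m)\geq\alpha m$ on $T$. For a single envelope, $n$ denotes $\min T$. For $j<n$, let $f^{(j)}(m)=f(m+j)$, defined on $T-j$. If $f$ is admissible, then so is $f^{(j)}$, and
\[
\Psi_j(f)=\Psi(f^{(j)})\ \text{ for }j<n\;,\qquad\Psi_j(f)=1\ \text{ for }j\geq n\;.
\]
Let $t_\pm$ be letters with $d_{t_\pm}=d_\pm$. For a word $w$, let $[w]$ be the event that $B_0,B_1,\ldots$ begins with $w$, and let $S(w)$ be the sum of $d_t$ over its letters. Define
\begin{gather*}
A(f)=\{S_m<f(m)\text{ for some }m\in T\}\;,\qquad\viol(f)=\{L_m<f(m)\text{ for some }m\in T\}\;,\\
\Gamma_j=\sup\{i\geq0:S_{j+i}-S_j\leq\alpha i/2\}\;,\qquad\Gamma=\Gamma_0\;.
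\end{gather*}
The letters $c,C$ denote positive constants that may change from line to line. They never depend on the envelope.

We use Hoeffding's inequality \cite{Hoeffding} repeatedly: the average of $i$ samples from an interval of length $b$, drawn with or without replacement, deviates from its mean by at least $\eta$ with probability at most $2e^{-2i\eta^2/b^2}$. In particular,
\begin{equation}
\label{eq:Gamma}
\prob_s[\Gamma\geq r]\leq Ce^{-cr}\quad\text{for }0\leq s\leq s(\alpha)\;.
\end{equation}

\subsection{The walk conditioned on a violation}
\begin{lemm}
\label{lemm:walk}
For every admissible $f$, with constants depending only on the $D_t$, $\alpha$, and $s'$:

(a) $\Psi(f+x)\leq C\ell^{s'x}\,\Psi(f)$ for all $x\geq0$.

(b) $\prob[A(f),\ \Gamma\geq r]\leq Ce^{-cr}\,\Psi(f)$ for all $r\geq0$.

(c) $\Psi_j(f)\leq Ce^{C\sqrt j}\,\ell^{(J(\alpha)+s'\alpha)j}\,\Psi(f)$ for all $j\geq0$.

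\noindent Moreover, if $f_n$ has slope $\beta$ and $s=s(\beta)$, then:

(d) $\prob[\,[w]\mid A(f_n)]\to\prob_s[w]$ for every word $w$. Also, $\Psi(f_n+x)/\Psi(f_n)\to\ell^{sx}$ for every $x\in\mathbb D$, and for every real $x$ if $s=0$ or $\mathbb D$ is dense.
\end{lemm}

\begin{IEEEproof}
We begin with a single time $m\geq1$. Set $s(b)=J(b)=0$ for $b>E$. For $b\geq\alpha$, the likelihood ratio of $\prob$ to $\prob_{s(b)}$ on the first $m$ letters is
\begin{equation}
\label{eq:LR}
\phi(s(b))^m\,\ell^{s(b)S_m}=\ell^{-mJ(b)+s(b)(S_m-bm)}\;.
\end{equation}
By the Berry--Esseen theorem, $\prob_{s(b)}[bm-\sqrt m\leq S_m<bm]\geq c$ for all large $m$, uniformly in $b\in[\alpha,E]$. Hence
\begin{equation}
\label{eq:single}
\prob[S_m<bm]\geq c\,e^{-C\sqrt m}\,\ell^{-mJ(b)}\;.
\end{equation}
This extends to $b>E$ by monotonicity, and to small $m$ because the left side is at least $\ell^{-m}$. For any event $X$ determined by the first $m$ letters, (\ref{eq:LR}) and (\ref{eq:single}) give
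\begin{equation}
\label{eq:tilt}
\prob[X,\ S_m<bm]\leq\ell^{-mJ(b)}\,\prob_{s(b)}[X]\leq Ce^{C\sqrt m}\,\prob_{s(b)}[X]\,\prob[S_m<bm]\;.
\end{equation}
Since $\Psi(f)\geq\prob[S_n<\alpha n]$, we also have
\begin{equation}
\label{eq:late}
\Psi(f)\geq c\,e^{-C\sqrt i}\,\ell^{-iJ(\alpha)}\quad\text{for all }i\geq n\;.
\end{equation}

All estimates below are uniform in $T$. We may therefore assume that $T$ is finite, and reach infinite sets through their initial segments. On $A(f)$, let $m^*$ be the \emph{last} $m\in T$ with $S_m<f(m)$. Let $s^*=s(f(m^*)/m^*)\in[0,s(\alpha)]$, and let $\hat\pi$ be the empirical distribution of $B_0,\ldots,B_{m^*-1}$. Apply (\ref{eq:tilt}) and Hoeffding's inequality at each $m\in T$, and use $\prob[S_m<f(m)]\leq\Psi(f)$. For every $\eta>0$, this gives
\begin{equation}
\label{eq:type}
\prob\bigl[A(f),\ \max_t|\hat\pi(t)-\pi_{s^*}(t)|>\eta\bigr]\leq\sum_{m\geq n}Ce^{C\sqrt m-2\eta^2m}\,\Psi(f)\leq C_\eta e^{-\eta^2n}\,\Psi(f)\;.
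\end{equation}
The event $\{m^*=m\}$ depends only on $S_m,S_{m+1},\ldots$, so it is invariant under permutations of the first $m$ letters. Thus, given $m^*$ and $\hat\pi$, the first $m^*$ letters are in uniformly random order. The conditional probability that they begin with a fixed word $w$ is then $\prod_i\hat\pi(w_i)+O(1/n)$. With (\ref{eq:type}), we get
\begin{equation}
\label{eq:gibbs}
\prob[\,[w]\mid A(f)]=\Ex\Bigl[\,\prod_i\pi_{s^*}(w_i)\Bigm|A(f)\Bigr]+o(1)
\end{equation}
as $n\to\infty$, uniformly over admissible $f$.

(a) Let $x_1=d_+-d_-$, and define an admissible envelope on $T+1$ by $g(m+1)=f(m)+d_+$. Then
\[
\frac{\Psi(f+x_1)}{\Psi(f)}=\frac{\prob[B_0=t_-\mid A(g)]}{\prob[B_0=t_+\mid A(g)]}\;.
\]
We have $\pi_{s^*}(t_-)\leq\ell^{s(\alpha)x_1}\pi_{s^*}(t_+)$ and $\pi_{s^*}(t_+)\geq c$. By (\ref{eq:gibbs}) applied to $g$, the ratio is at most $\ell^{s'x_1}$ once $n$ exceeds a constant $n_1$. Iteration and monotonicity in $x$ give (a). If $n\leq n_1$, then $\Psi(f)\geq\ell^{-n_1}$ and (a) is immediate.

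(b) It suffices to show that $\prob[A(f),\ S_i\leq\alpha i/2]\leq Ce^{-ci}\Psi(f)$ for every $i$. For $i\geq n$, the first inequality in (\ref{eq:tilt}), with $b=\alpha$, gives $\prob[S_i\leq\alpha i/2]\leq Ce^{-ci}\ell^{-iJ(\alpha)}$, and we conclude by (\ref{eq:late}). Now let $i<n$. The mean of $d_t$ under $\pi_{s^*}$ is at least $\alpha$. Fix $\eta$ so small that its mean under $\hat\pi$ is at least $3\alpha/4$ outside the event in (\ref{eq:type}). Given $m^*$ and such a $\hat\pi$, the first $i$ letters are a sample without replacement, so $S_i\leq\alpha i/2$ has conditional probability at most $Ce^{-ci}$. The event in (\ref{eq:type}) contributes at most $Ce^{-\eta^2i}\Psi(f)$.

(c) For $j\geq n$, use (\ref{eq:late}). For $1\leq j<n$, the envelope $f^{(j)}-\alpha j$ is admissible. Independence and (a) give
\[
\Psi(f)\geq\prob[S_j<\alpha j]\,\Psi(f^{(j)}-\alpha j)\geq c\,\ell^{-s'\alpha j}\,\prob[S_j<\alpha j]\,\Psi_j(f)\;,
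\]
and we conclude by (\ref{eq:single}).

(d) The $f_n$ are eventually admissible, and $s^*\to s$ uniformly. So the first claim follows from (\ref{eq:gibbs}). Any $x\in\mathbb D$ equals $S(w)-S(w')$ for two words of equal length. Once $\min T_n$ exceeds that length,
\[
\prob[\,[w]\cap A(f_n+x)]=\prob[\,[w']\cap A(f_n)]\;.
\]
Both $f_n+x$ and $f_n$ have slope $\beta$, so $\Psi(f_n+x)/\Psi(f_n)\to\prob_s[w']/\prob_s[w]=\ell^{sx}$. The last claim follows by monotonicity in $x$.
\end{IEEEproof}

\subsection{Following the walk}
Write $\epsilon=2^{-\ell^\lambda}$, so that $Z_m\leq\epsilon$ means $L_m\geq\lambda$. Let $\theta=2k\,\ell^{-d_--\lambda}/\ln\ell$, which tends to $0$ with $\epsilon$. Recall that $|\ln(1\pm u)|\leq2u$ for $0\leq u\leq1/2$. Hence, for small $\epsilon$, (\ref{eq:rec}) gives
\begin{equation}
\label{eq:step}
L_{m+1}-L_m-d_{B_m}\geq-\theta\,\ell^{\lambda-L_m}\quad\text{whenever }L_m\geq\lambda\;.
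\end{equation}
For a two-sided process, the left side is also at most $\theta\,\ell^{\lambda-L_m}$. (If $Z_m=0$, then all later $L_i$ equal $\infty$, and our lower bounds on them are trivial.) We take $\epsilon$ so small that
\begin{equation}
\label{eq:small}
\lambda\geq1\;,\quad\theta\leq\frac\alpha4\;,\quad\theta\sum_{i\geq0}\ell^{-\alpha i/4}\leq1\;,\quad\phi(s'')\,\ell^{s''\theta}\leq1\;,\quad\ell^{s'\theta}\leq e^{c/2}\;,
\end{equation}
where $c$ is the smaller of the constants in (\ref{eq:Gamma}) and Lemma~\ref{lemm:walk}(b).

\begin{lemm}
\label{lemm:follow}
Suppose that $\Gamma_j=r<\infty$ and that $L_m\geq\lambda$ for $j\leq m\leq j+r$. Then $L_{j+i}\geq\lambda+\alpha i/4$ for all $i>r$. In particular, $\tau\leq j$ and $Z_m\to0$. Moreover,
\[
L_m\geq L_j+S_m-S_j-\theta r-1\quad\text{for all }m\geq j\;.
\]
For a two-sided process, also $L_m\leq L_j+S_m-S_j+\theta r+1$, and $L_m-S_m$ converges uniformly over all such paths.
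\end{lemm}

\begin{IEEEproof}
Up to and including the first time after $j$ at which $L$ is below $\lambda$, (\ref{eq:step}) gives $L_{j+i}\geq\lambda+S_{j+i}-S_j-\theta i$. For $i>r$, this exceeds $\lambda+\alpha i/4$, so there is no such time. Now substitute this bound back into (\ref{eq:step}). The error term at time $j+i$ is at most $\theta$ for $i\leq r$, and at most $\theta\ell^{-\alpha i/4}$ for $i>r$. By (\ref{eq:small}), these bounds sum to at most $\theta r+1$.
\end{IEEEproof}

By (\ref{eq:Gamma}) and the lemma, the events
\[
H_{j,r}=\{\tau=j,\ \Gamma_j=r\}\;,\qquad0\leq j,r<\infty\;,
\]
partition both $\{Z_m\to0\}$ and $\{\tau<\infty\}$, up to null sets. This holds under $\prob_s$ for every $0\leq s\leq s(\alpha)$.

For each $r$ there is a number $a(r)$ with the following property: putting $a(r)$ letters $t_+$ in front of a sequence with $\Gamma<r$ gives a sequence with $\Gamma=0$. Indeed, it is enough that $a(r)(d_+-\alpha/2)>r(|d_-|+\alpha)$. Consequently $\prob_s[\Gamma=0]>0$ for $0\leq s\leq s(\alpha)$.

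Let $F_0=\{L_0\geq\lambda\}$, and let $F_j=\{L_{j-1}<\lambda\leq L_j\}$ for $j\geq1$. By Lemma~\ref{lemm:follow},
\[
F_j\cap\{\Gamma_j=0\}\subseteq\{\tau=j\}\subseteq F_j\;.
\]
By causality, $F_j$ is independent of $B_j,B_{j+1},\ldots$, and so
\begin{equation}
\label{eq:Fj}
p_j\leq\prob[F_j]\leq Cp_j\;.
\end{equation}

\subsection{The upper bound}
Let $f$ be admissible, and let $j<n$. On $H_{j,r}$ we have $L_m\geq S_m-S_j-\theta r$ for $m\geq j$, because $L_j\geq1$. Therefore
\[
\prob[H_{j,r}\cap\viol(f)]\leq\prob[F_j]\cdot\prob[A(f^{(j)}+\theta r),\ \Gamma\geq r]\;.
\]
Apply parts (b) and (a) of Lemma~\ref{lemm:walk}, then (\ref{eq:small}) and (\ref{eq:Fj}). The result is
\begin{equation}
\label{eq:cell}
\prob[H_{j,r}\cap\viol(f)]\leq Ce^{-cr}\,p_j\,\Psi_j(f)\;.
\end{equation}
For $j\geq n$ we have $\Psi_j(f)=1$, and (\ref{eq:cell}) follows from (\ref{eq:Gamma}) and (\ref{eq:Fj}). Summing over $j$ and $r$ gives $\Delta(f)\leq C\,\Sigma(f)$.

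\subsection{The lower bound}
Now let the process be two-sided, and let $f(m)\geq\beta m$ on $T$. Since $Y_0<\infty$ and $Y_j\leq\ell^{d_+}Y_{j-1}+k$, there is a constant $\lambda_1\geq\lambda$ such that $L_j\leq\lambda_1$ on $F_j$, for all $j$. Fix $r$ for which the factor $Ce^{-cr}$ in Lemma~\ref{lemm:walk}(b) is at most $1/2$, and let $a=a(r)$. Assume that $n$ is so large that
\[
(\beta-\alpha)n\geq ad_++\lambda_1+1\;.
\]
We treat three ranges of $j$.

First let $j<n-a$. The envelope $g=f^{(j+a)}-ad_+-\lambda_1-1$ is admissible. Suppose that $F_j$ occurs, that the next $a$ letters equal $t_+$, and that the sequence of remaining letters lies in $A(g)\cap\{\Gamma<r\}$. Then $\Gamma_j=0$, so $\tau=j$, and the upper bound in Lemma~\ref{lemm:follow} shows that $\viol(f)$ occurs. Hence
\[
\prob[\tau=j,\ \viol(f)]\geq\tfrac12\ell^{-a}p_j\Psi(g)\geq c\,p_j\Psi(f^{(j+a)}-ad_-)\geq c\,p_j\Psi_j(f)\;.
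\]
The second inequality is Lemma~\ref{lemm:walk}(a). The third holds because $S_a\geq ad_-$.

Next let $n-a\leq j\leq n$. On $F_j\cap\{\Gamma_j=0\}$ we have $L_n\leq\lambda_1+ad_++1<f(n)$. So $\prob[\tau=j,\ \viol(f)]\geq c\,p_j\geq c\,p_j\Psi_j(f)$.

The terms of $\Sigma(f)$ with $j>n$ sum to $\prob[n<\tau<\infty]$. On this event, either $\viol(f)$ occurs or $L_n\geq f(n)$. The three ranges together give
\begin{equation}
\label{eq:almost}
\Sigma(f)\leq C\Delta(f)+\prob[\tau>n,\ L_n\geq f(n)]\;.
\end{equation}

It remains to absorb the last term. By (\ref{eq:step}) and (\ref{eq:small}), the process $\ell^{-s''L_m}$, $m\geq n$, stopped when $L_m$ first falls below $\lambda$, is a nonnegative supermartingale on $\{L_n\geq\lambda\}$. On that event, therefore,
\[
\prob[\tau>n\mid B_0,\ldots,B_{n-1}]\leq\ell^{s''(\lambda-L_n)}\;.
\]
Also, $f(n)\geq\lambda$, so $L_n\geq f(n)$ and $\Gamma_n=0$ together imply $Z_m\to0$. The upper bound already proved and Lemma~\ref{lemm:walk}(a) then give, for $x\geq1$,
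\[
\prob[f(n)\leq L_n<f(n)+x]\cdot\prob[\Gamma=0]\leq\Delta(f+x)\leq C\,\Sigma(f+x)\leq C\ell^{s'x}\,\Sigma(f)\;.
\]
Splitting according to the integer part of $L_n-f(n)$, we obtain
\[
\prob[\tau>n,\ L_n\geq f(n)]\leq C\sum_{x=1}^\infty\ell^{s'x-s''(f(n)+x)}\,\Sigma(f)\leq C\ell^{-s''\beta n}\,\Sigma(f)\;.
\]
For large $n$ this is at most $\Sigma(f)/2$, and (\ref{eq:almost}) completes the proof.

\section{Proof of Theorem~\ref{theo:exact}}
\label{sec:exact}
In this section, $n$ is the index of the sequence $f_n$, and is taken large. Define the nonincreasing functions
\[
q_n(x)=\Psi(f_n-x)/\Psi(f_n)\;.
\]
Every interval $[x,x+d_+-d_-]$ meets $\mathbb D$, so Lemma~\ref{lemm:walk}(d) gives
\begin{equation}
\label{eq:qlow}
\liminf_nq_n(x)\geq\ell^{-s(x+d_+-d_-)}\quad\text{for all real }x\;.
\end{equation}

\subsection{The case $\phi(s)>\ell^{-\rho}$}
The assumption says that $J(\beta)+s\beta<\rho'$ for some $\rho'<\rho$. In Section~\ref{sec:order}, choose $\alpha$ so close to $\beta$, and $s'$ so close to $s(\alpha)$, that
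\begin{equation}
\label{eq:choice}
J(\alpha)+s'\alpha<\rho'\quad\text{and}\quad J(\beta)+s\beta+(s'-s)d_+<\rho'\;.
\end{equation}
Then fix $\epsilon$ satisfying (\ref{eq:small}). For $j\geq1$, we have $p_j\leq\prob[Z_\infty=0,\ Z_{j-1}>\epsilon]\leq C\ell^{-\rho'j}$. By (\ref{eq:cell}), Lemma~\ref{lemm:walk}(c), and (\ref{eq:choice}),
\begin{equation}
\label{eq:dom}
\prob[H_{j,r}\cap\viol(f_n)]\leq Ce^{-c(j+r)}\,\Psi(f_n)\;.
\end{equation}
In particular, $\Delta(f_n)=O(\Psi(f_n))$.

On $H_{j,r}$, Lemma~\ref{lemm:follow} shows that $\xi$ exists, is finite, and is at least $-S_j-\theta r$. Hence
\[
\int\ell^{-s'x}\nu(dx)\leq\Ex_s[\ell^{s'\theta\Gamma}]\sum_j\Ex_s[\ell^{s'S_j};F_j]\leq C\sum_j\phi(s)^{-j}\,\ell^{(s'-s)d_+j}\,p_j<\infty\;.
\]
Here we used (\ref{eq:Gamma}) and (\ref{eq:small}) for the first factor, (\ref{eq:LR}) and (\ref{eq:Fj}) for the summands, and (\ref{eq:choice}) for convergence. Since $0\leq s<s'$, it follows that $\kappa<\infty$. Some $F_j$ is nonempty and $\prob_s[\Gamma=0]>0$, so $\nu\neq0$ and $\kappa>0$. For $\beta=E$ we have $s=0$, and $\kappa$ is the total mass $\prob[Z_\infty=0]$.

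By Lemma~\ref{lemm:walk}(a),
\begin{equation}
\label{eq:qup}
q_n(x)\leq C(1+\ell^{-s'x})\quad\text{for all real }x\;,
\end{equation}
and the right side is $\nu$-integrable. By (\ref{eq:qlow}) and Fatou's lemma, $\liminf_n\int q_n\,d\nu>0$. In case (a), Lemma~\ref{lemm:walk}(d) and dominated convergence give $\int q_n\,d\nu\to\kappa$. So in both (a) and (b) it suffices to prove that $\Delta(f_n)/\Psi(f_n)-\int q_n\,d\nu\to0$. Split both terms over the events $H_{j,r}$. By (\ref{eq:dom}) and (\ref{eq:qup}), both series are dominated uniformly in $n$. Our task is thus to show, for one fixed $H=H_{j,r}$, that
\begin{equation}
\label{eq:goal}
\frac{\prob[H\cap\viol(f_n)]}{\Psi(f_n)}-\Ex_s[q_n(\xi);H]\longrightarrow0\;.
\end{equation}

Let $\xi_m=L_m-S_m$. By Lemma~\ref{lemm:follow}, there is an $x_0$ with $|\xi_m|\leq x_0$ on $H$ for all $m\geq j$. Fix $0<\delta<1$. Let $a>j+r$ be any integer so large that $|\xi_m-\xi_a|\leq\delta$ on $H$ for all $m\geq a$. Let $\mathcal W$ be the set of length-$a$ prefixes of sequences in $H$, and let $\xi(w)$ be the value of $\xi_a$ on $[w]$. By Lemma~\ref{lemm:follow} again, a sequence with prefix in $\mathcal W$ belongs to $H$ unless $\Gamma_j>a-j$. Therefore, once $\min T_n\geq a$,
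\begin{align*}
\prob[H\cap\viol(f_n)]&\leq\sum_{w\in\mathcal W}\prob[\,[w]\cap A(f_n-\xi(w)+\delta)]\;,\\
\prob[H\cap\viol(f_n)]&\geq\sum_{w\in\mathcal W}\prob[\,[w]\cap A(f_n-\xi(w)-\delta)]-\prob[A(f_n+x_0),\ \Gamma_j>a-j]\;.
\end{align*}
By parts (b), (a), and (c) of Lemma~\ref{lemm:walk}, the subtracted term is at most
\[
\prob[A(f_n^{(j)}+x_0+j|d_-|),\ \Gamma>a-j]\leq C_He^{-ca}\,\Psi(f_n)\;,
\]
where $C_H$ does not depend on $a$, $\delta$, or $n$. Likewise, $\prob_s[\Gamma_j>a-j]\leq C_He^{-ca}$. For fixed $w$ and $x$, Lemma~\ref{lemm:walk}(d) and (\ref{eq:qup}) give
\[
\prob[\,[w]\cap A(f_n-x)]/\Psi(f_n)=\prob_s[w]\,q_n(x)+o(1)\;.
\]
Since $|\xi-\xi_a|\leq\delta$ on $H$, we conclude that
\[
\Ex_s[q_n(\xi+2\delta);H]-C_He^{-ca}-o(1)\leq\frac{\prob[H\cap\viol(f_n)]}{\Psi(f_n)}\leq\Ex_s[q_n(\xi-2\delta);H]+C_He^{-ca}+o(1)\;.
\]
As $a$ is arbitrarily large, (\ref{eq:goal}) will follow from
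\begin{equation}
\label{eq:osc}
\lim_{\delta\to0}\ \limsup_n\ \Ex_s[q_n(\xi-2\delta)-q_n(\xi+2\delta);H]=0\;.
\end{equation}
In case (a), $q_n(x)\to\ell^{-sx}$, and (\ref{eq:osc}) follows by bounded convergence. In case (b), bound the difference by the mass that the measure $-dq_n$ gives to $[\xi-2\delta,\xi+2\delta]$. By Fubini's theorem, the expectation is then at most
\[
q_n(-x_0-3)\cdot\sup_z\nu([z-2\delta,z+2\delta])\;.
\]
The first factor is bounded, by (\ref{eq:qup}). The second tends to $0$ with $\delta$, because $\nu$ is finite and has no atoms.

\subsection{The case $\phi(s)<\ell^{-\rho}$}
Let $w$ consist of $j$ letters $t_-$. For large $n$, we have $\prob[\,[w]\cap A(f_n+jd_-)]=\ell^{-j}\Psi_j(f_n)$. Also, $\prob_s[w]=\ell^{-j}\phi(s)^{-j}\ell^{-sjd_-}$. Lemma~\ref{lemm:walk}(d) and (\ref{eq:qlow}) thus give
\[
\liminf_n\Psi_j(f_n)/\Psi(f_n)\geq\ell^{-s(d_+-d_-)}\,\phi(s)^{-j}\;.
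\]
Apply Theorem~\ref{theo:order}, with a slope slightly less than $\beta$, and Fatou's lemma. For every small $\epsilon$ there is a $c>0$ with
\[
\liminf_n\Delta(f_n)/\Psi(f_n)\geq c\sum_jp_j\,\phi(s)^{-j}\;.
\]
Suppose the left side is finite. Since $\phi(s)\leq1$, it follows that $\prob[Z_\infty=0,\ Z_m>\epsilon]\leq\sum_{j>m}p_j=O(\phi(s)^m)$. This holds for every small $\epsilon$, and hence for every $\epsilon$. Thus $\ell^{-\rho}\leq\phi(s)$, contrary to assumption.

\section{Proof of Corollary~\ref{coro:polar}}
\label{sec:polar}
Let $G$ be the kernel. Recall that $D_t$ is the Hamming distance from row $t$ of $G$ to the span of the later rows. Let $W^{(1)},\ldots,W^{(\ell)}$ be the channels synthesized from $W$ in one step. Put $W_0=W$ and $W_{m+1}=W_m^{(B_m)}$, so that $Z_m=Z(W_m)$. We use the following facts from \cite{Arikan,KSU}; see also \cite{HMTU}. For every binary-input symmetric channel,
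\begin{equation}
\label{eq:facts}
Z(W)^{D_t}\leq Z(W^{(t)})\leq2^{\ell}Z(W)^{D_t}\;,\qquad1-Z(W)\leq I(W)\leq\sqrt{1-Z(W)^2}\;.
\end{equation}
Since $G$ is polarizing, $E>0$, the $Z_m$ converge almost surely to $Z_\infty\in\{0,1\}$, and $I(W_m)$ is a martingale with limit $1-Z_\infty$.

The process is therefore causal and two-sided. Rows $2,\ldots,\ell$ span a hyperplane, so $D_1=1$. Thus $d_-=\beta_0=0$ and $V>0$. Since $\prob[Z_\infty=1\mid B_0,\ldots,B_{m-1}]=1-I(W_m)\leq Z_m$, we have
\begin{equation}
\label{eq:wrong}
\prob[Z_\infty=1,\ Z_m\leq z]\leq z\;.
\end{equation}
Hence every envelope with $\min T=n$ satisfies
\begin{equation}
\label{eq:gap}
\bigl|I(W)-\prob[L_m\geq f(m)\text{ for all }m\in T]-\Delta(f)\bigr|\leq2^{-\ell^{f(n)}}\;.
\end{equation}

\subsection{Part (a)}
The block error probability of a polar code is at most the sum of the Bhattacharyya parameters of its information channels. It is at least a quarter of the square of the largest of them \cite[Equation (4)]{HMTU}. So for large $n$,
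\begin{equation}
\label{eq:rate}
\prob[L_n\geq\beta n+\log_\ell2]\leq R_n\leq\prob[L_n\geq\beta n-\log_\ell3]\;.
\end{equation}
Apply Theorem~\ref{theo:order}, with slope $\beta/2$, to these two envelopes on $T=\{n\}$. By Lemma~\ref{lemm:walk}(a), the additive constants change $\Sigma$ by bounded factors. The error in (\ref{eq:gap}) is negligible, because $\Sigma\geq I(W)\ell^{-n}$. This proves (a).

\subsection{Positivity of $\rho$, and part (c)}
By \cite[Theorems 1.6 and 1.10]{BGNRS}, there is an $\eta<1$ such that $\prob[2^{-m}<I(W_m)<1-2^{-m}]=O(\eta^m)$. If $Z_m>\epsilon$, then $I(W_m)\leq\sqrt{1-\epsilon^2}$. So for large $m$,
\[
\prob[Z_\infty=0,\ Z_m>\epsilon]=\Ex[I(W_m);Z_m>\epsilon]\leq2^{-m}+O(\eta^m)\;.
\]
Thus $\rho>0$.

For \Arikan's kernel, $\prob[Z_m\leq2^{-m}]\geq I(W)-O(2^{-m/4.714})$ by \cite[Theorem 2 and Equation (34)]{MHU}. With (\ref{eq:wrong}), this gives $\rho\geq1/4.714$. Here $(D_1,D_2)=(1,2)$, so
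\[
2^{s(\beta)}=\frac{1-\beta}{\beta}\;,\qquad\phi(s(\beta))=\frac1{2(1-\beta)}\;,\qquad J(\beta)=1-h_2(\beta)\;.
\]
Hence $\beta_c\leq1-2^{1/4.714-1}<0.421$.

\subsection{The measure $\nu$ has no atoms}
We first find a letter $t_0$ such that, for every binary-input symmetric channel $W$,
\begin{equation}
\label{eq:t0}
D_{t_0}=1\quad\text{and}\quad Z(W^{(t_0)})\geq Z(W)\sqrt{2-Z(W)^2}\;.
\end{equation}
Let $t(i)$ be the position of the first nonzero entry in row $i$ of $G^{-1}$. The $i$th unit vector is then row $t(i)$ of $G$ plus a sum of later rows, so $D_{t(i)}=1$. Some $D_t$ exceeds $1$, so the map $i\mapsto t(i)$ is not onto. Hence there are $i\neq i'$ with a common value $t_0=t(i)=t(i')$.

Write $x=uG$ for the kernel output, and reveal to the receiver all coordinates of $x$ except $x_i$ and $x_{i'}$. The revealed bits determine $u_1,\ldots,u_{t_0-1}$, as well as $u_{t_0}+x_i+x_{i'}$. Thus $W^{(t_0)}$ is degraded with respect to \Arikan's channel $W^-$. Now (\ref{eq:t0}) follows from the bound $Z(W^-)\geq Z(W)\sqrt{2-Z(W)^2}$; see \cite[Equation (5)]{MHU}. In particular, when $Y_m\geq1$, the letter $t_0$ lowers $Y_m$ by at least $\frac12\log_2\frac74>\frac13$ and by at most $k$, and leaves $S_m$ unchanged.

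Let $s=s(\beta)$ with $0<\beta\leq E$. The walk has positive drift under $\prob_s$, so (\ref{eq:Lambda}) holds $\prob_s$-almost surely. By (\ref{eq:facts}), the sequence $\ell^{-S_m}Y_m$ is nonincreasing, so it is always at least $\Lambda$. Suppose that $\nu$ has an atom. Then $\prob_s[\Lambda=v]>0$ for some $0<v<\infty$. Choose $y$ with $\prob_s[kU_0\leq y]\geq1/2$, and an integer $a>3y$.

Almost surely on $\{\Lambda=v\}$, we have $Y_m\to\infty$ and, by L\'evy's zero-one law, $\prob_s[\Lambda=v\mid B_0,\ldots,B_{m-1}]\to1$. So there is a word $w$, of length $m$ say, on which $Y_m\geq1+ak$ and
\[
\prob_s[\Lambda\neq v\mid[w]\,]<\min\{1/2,\ \pi_s(t_0)^a\}\;.
\]
Hence $\Lambda=v$ has positive probability on $[w]\cap\{kU_m\leq y\}$, and also on the event that $w$ is followed by $a$ letters $t_0$. These two events give
\[
\ell^{-S(w)}(Y_m-y)\leq v\leq\ell^{-S(w)}(Y_m-a/3)\;,
\]
which contradicts $a>3y$.

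\subsection{Part (b)}
Let $\beta_c<\beta<E$ and $s=s(\beta)>0$. We have shown that Theorem~\ref{theo:exact}(b) applies. It remains to evaluate the integral there, which we do as in \cite{BR}. Let $\sigma^2$ be the variance of $S_1$ under $\prob_s$, and define
\[
\gamma(u)=\frac1{\sigma\sqrt{2\pi}}\cdot
\begin{cases}
1/(s\ln\ell)&\text{if $\mathbb D$ is dense,}\\
h\sum_{v\in h\mathbb Z,\ v<u}\ell^{-s(u-v)}&\text{if $\mathbb D=h\mathbb Z$.}
\end{cases}
\]
By (\ref{eq:LR}),
\[
\prob[S_n<\beta n+y]=\ell^{-nJ(\beta)+sy}\;\Ex_s\bigl[\ell^{-s(\beta n+y-S_n)};\,S_n<\beta n+y\bigr]\;.
\]
Under $\prob_s$, the Berry--Esseen theorem bounds the probability that $S_n$ lies in any given unit interval by $C/\sqrt n$. So $\sqrt n$ times the last expectation is bounded uniformly in $n$ and $y$. For fixed $y$, it equals $\gamma(\beta n+y)+o(1)$, by the local limit theorem \cite[Section 3.5]{Durrett}. That theorem says that, within a bounded distance of the mean $\beta n$, the law of $S_n$ multiplied by $\sigma\sqrt{2\pi n}$ is asymptotically Lebesgue measure if $\mathbb D$ is dense, and $h$ times counting measure on $h\mathbb Z$ otherwise.

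Let $f_n(m)=\beta m$. If $T_n=\{n\}$, then $\Psi(f_n-x)=\prob[S_n<\beta n-x]$. If $T_n=\{n,n+1,\ldots\}$, then $\Psi(f_n-x)=\prob[S_n<\beta n+M-x]$, where $M$ is independent of $S_n$ and has the law of $\sup_{i\geq0}(\beta i-S_i)$ under $\prob$. Note that
\[
\Ex[\ell^{sM}]\leq\sum_{i\geq0}\Ex[\ell^{s(\beta i-S_i)}]=\sum_{i\geq0}\ell^{-iJ(\beta)}<\infty\;.
\]
Since also $\kappa<\infty$, dominated convergence, Theorem~\ref{theo:exact}(b), and (\ref{eq:gap}) give the two asymptotic formulas of part (b), with
\begin{equation}
\label{eq:omega}
\omega_0(u)=\int\ell^{-sx}\,\gamma(u-x)\,\nu(dx)\;,\qquad\omega_1(u)=\Ex\bigl[\ell^{sM}\,\omega_0(u+M)\bigr]\;.
\end{equation}
The function $\gamma$ lies between two positive constants and has at most countably many discontinuities. As $\nu$ has no atoms, $\omega_0$ and $\omega_1$ are positive and continuous. They inherit constancy or periodicity from $\gamma$.

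Finally, the same computation applies to the two shifted envelopes in (\ref{eq:rate}). It gives $I(W)-R_n=\Theta(n^{-1/2}\ell^{-nJ(\beta)})$, which is the remaining claim.

\end{document}
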